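# How Many Extremes Does an Invariant Tail Diagnostic for Binary Choice Models Need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A recent diagnostic for binary choice models tests for thin-tailed errors using the $k$ largest values of a heavy-tailed covariate among observations with outcome zero, normalized for location and scale. We determine how large $k$ must be for any such test when the index also contains a control that the test ignores. In one fixed probit model with an independent sub-Gaussian control, the fixed-$k$ diagnostic rejects with probability tending to one along a subsequence of sample sizes. To keep pointwise size and detect all alternatives with extreme value index $\gamma$, a probit null with an independent Gumbel-domain control requires about $(\log n)^{1/(2\gamma)}$ order statistics. If the error is an unknown Gumbel-domain law, some positive power of $n$ is necessary and sufficient. That requirement becomes $n^{1/(1+\gamma)}$ if the control is instead a dummy that depends arbitrarily on the covariate. The exponents are sharp, and one test based on five order statistics attains them all.

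**KEYWORDS:** Testing; binary choice; extreme value theory; detection boundary; convolution.

## 1. Introduction

Probit and logit models assume that large shocks to a decision are very rare. Ji, Liu, Wang, and Xing (2026), henceforth JLWX, show how to check this without estimating the model. They collect the $k$ largest values of one heavy-tailed covariate among observations with outcome zero, remove location and scale, and test whether the resulting extreme value index $\gamma$ is zero. They hold $k$ fixed, which avoids second-order conditions. Their rule of thumb is that $k$ of order $\gamma^{-2}$ detects an index $\gamma>0$, whatever the sample size.

Much of the appeal of this procedure is that the other regressors can be ignored. Proposition 2(b) of JLWX justifies this when those regressors are bounded and their conditional law stabilizes in the tail. Their discussion goes further and suggests that an independent control is harmless unless it is heavy-tailed. This paper asks how far the guarantee can be extended, by their test or by any other test based on normalized extremes.

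Consider the model
$$
Y_i=I(X_i-V_i-\varepsilon_i\ge0),\qquad \varepsilon_i\perp(X_i,V_i),\tag{1}
$$
where $X_i$ is the heavy-tailed covariate. The control $V_i$ is the rest of the index, and it may consist of auxiliary regressors or an individual effect.

The difficulty is easiest to see when $\varepsilon_i$ has the normal density $\phi$ and $V_i$ is independent of $X_i$. The density of $\varepsilon_i+V_i$ at $c+t$ is then
$$
e^{-t^2/2}\int e^{-tu}\phi(u)f_V(c-u)\,du .
$$
Suppose $\phi(u)f_V(c-u)$ is proportional to a positive power of $u$ over a long range ending at $u=h$. The integral then behaves like a negative power of $t$ for $1/h\ll t\ll1$. Once location and scale are removed, this stretch looks like a Pareto tail. Yet the hazard of $V_i$ there is about $u$, which is large and changes only at unit speed, so $V_i$ can belong to the Gumbel domain. A sample of size $n$ reaches $h$ of order $\sqrt{\log n}$, and the top $k$ Pareto observations span a factor $k^\gamma$. The imitation can therefore last until $k^\gamma$ is about $\sqrt{\log n}$.

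Theorem 1 turns this calculation into a single probit model that imitates every $\gamma>0$, each along a subsequence of sample sizes. Theorems 2 to 4 give matching lower and upper bounds on the number of order statistics that a test with pointwise size control needs. Table 1 summarizes them.

| Error under the null | Independent control in the Gumbel domain | Control in $[0,\Delta]$, any dependence on $X_i$ |
|---|---|---|
| Logit | any $k\to\infty$ suffices | any $k\to\infty$ suffices |
| Probit | $(\log n)^{1/(2\gamma)}$ | $\exp\{\Delta\sqrt{2\log n}/(1+\gamma)\}$ |
| Complementary log-log | $(\log n)^{1/\gamma}$ | $n^{(1-e^{-\Delta})/(1+\gamma)}$ |
| Unknown, in the Gumbel domain | some positive power of $n$ | $n^{1/(1+\gamma)}$ |

*Table 1. Number $k=o(n)$ of top order statistics that a location and scale invariant test needs in order to keep pointwise size and detect every alternative with index $\gamma$. The formulas are exact up to a factor $1+o(1)$ in the exponent. Gumbel-domain laws have infinite right endpoint throughout.*

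Two features of the table stand out. First, robustness to controls requires $k$ to be large, whereas the usual concern about approximation bias requires it to be small. Second, among the three named links, the thinner the error, the more order statistics are needed. Probit and logit are interchangeable in the limit theory of JLWX, but they are far apart here.

These results do not contradict the theorems of JLWX, whose hypotheses exclude our examples. They do refute two broader statements in that paper. One, in its Section 3.4, is that an independent control can move the composite error out of the Gumbel domain only by being heavy-tailed. The other, in its Sections 1 and 4.1, identifies the null with rapid variation of the choice probability. We show that this larger null requires about $n^{1/(1+\gamma)}$ order statistics.

*Related literature.* JLWX build on the fixed-$k$ framework of Müller and Wang (2017) and on the conditional tail analysis of Liu and Wang (2025). Horrace and Wang (2022) apply a fixed-$k$ test to a composite error in stochastic frontier models. The closest result to ours is Theorem 3(a) of JLWX, which splices a Pareto law to an exponential tail and shows that size is not uniformly controlled. Their offending law changes with $n$. We also splice, but our null laws are fixed, so it is pointwise validity that fails. We also find how long the imitation can last for a given link.

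Hall and Welsh (1984) and Drees (1998) give lower bounds for estimating a tail index under second-order restrictions. Neves and Fraga Alves (2008) survey tests of the domain of attraction, and Rodionov (2023) develops invariant tests between tail classes. Those papers impose the tail class on the observed variable, while we impose it on the components of the index. Our test uses ratios of spacings, an idea familiar from Pickands (1975).

Several regular subclasses of the Gumbel domain are closed under convolution (Embrechts and Goldie, 1980; Balkema, Klüppelberg, and Resnick, 1993). Our construction borrows two classical ideas: the Pareto law is a gamma mixture of exponentials (Harris, 1968), and maxima from one law can have many subsequential limits (Green, 1976). What is new, to our knowledge, is that a prescribed error such as the normal produces all Fréchet limits when a Gumbel-domain variable is added to it, together with the sharp thresholds in Table 1.

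*Organization.* Section 2 sets out the testing problem. Section 3 treats fixed $k$, Section 4 gives the test and the detection boundaries, and Section 5 concludes. The Appendix contains all proofs.

*Notation.* $\mathrm{RV}_\theta$ denotes regular variation at infinity with index $\theta$. An eventually positive function $h$ is rapidly varying if $h(tx)/h(x)\to0$ for all $t>1$. It is $\Gamma$ varying if $h\{x+ta(x)\}/h(x)\to e^{-t}$ for some $a>0$ and all real $t$. We call a law *thin* if its survival function is $\Gamma$ varying, which means that it lies in the Gumbel domain and has infinite right endpoint. The letter $C$ denotes positive constants that do not depend on $n$.

## 2. The Testing Problem

### 2.1. Preliminaries and Assumptions

The observations $(Y_i,X_i)$, $i\le n$, are i.i.d., and $q(x)=\mathbb P(Y_i=0\mid X_i=x)$. We fix the law of $X_i$ and impose the condition used by JLWX.

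**Assumption 1 (Covariate).** On some half line $[z_0,\infty)$, $X_i$ has a positive, continuously differentiable density $f$, and $xf'(x)/f(x)\to-(1+1/\lambda)$ for some $\lambda>0$.

For $\gamma\in(0,\lambda)$, let $\mathcal A_\gamma$ be the set of laws with $q\in\mathrm{RV}_{-1/\xi}$, where $1/\xi=1/\gamma-1/\lambda$. These are the heavy-tailed alternatives, and under them $X_i$ given $Y_i=0$ has extreme value index $\gamma$.

Results for a given link use the following condition on $S(u)=\mathbb P(\varepsilon_i>u)$.

**Assumption 2 (Link).** $S(u)=\exp\{-\int_{-\infty}^ur\}$ for a finite, nondecreasing hazard $r$. For large $u$, the function $1/r$ is locally Lipschitz and $(1/r)'(u)\to0$.

Derivatives are understood almost everywhere. The second part of Assumption 2 is the von Mises condition, so the error is thin. The probit, logit, and complementary log-log links all satisfy the assumption.

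We study the following null classes, with $\Delta>0$ fixed.

- $\mathcal I(S)$: model (1) with error survival function $S$ and a thin control independent of $X_i$.
- $\mathcal B_\Delta(S)$: model (1) with error survival function $S$ and a control in $[0,\Delta]$ that may depend on $X_i$ in any way.
- $\mathcal I$ and $\mathcal B_\Delta$: the unions of these classes over all thin $S$.
- $\mathcal R$: all laws for which $q$ is rapidly varying.

### 2.2. Tests and Detection Boundaries

Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the ordered values of $\{X_i:Y_i=0\}$. For $k=k_n\ge3$ define
$$
\mathbf X^*=(X_1^*,\ldots,X_k^*),\qquad X_i^*=\frac{X_{(i)}-X_{(k)}}{X_{(1)}-X_{(k)}},\tag{2}
$$
and set $\mathbf X^*=0$ when this is undefined. A *test of depth $k_n$* is a sequence of functions $\varphi_n(\mathbf X^*)$ with values in $[0,1]$. These are the location and scale invariant tests based on the top $k_n$ order statistics. They may depend on $n$, on the law of $X_i$, and on the null class. A test is *valid* for a class $\mathcal H$ at level $\alpha\in(0,1)$ if $\limsup_n\mathbb E_P\varphi_n\le\alpha$ for each $P\in\mathcal H$. No uniformity in $P$ is required.

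We say that $\mathcal H$ has *detection boundary* $\gamma^*\in[0,\infty]$ at depth $k_n$ if the following two statements hold.

**(L)** For each $0<\gamma<\min\{\gamma^*,\lambda\}$ there are $P_0\in\mathcal H$ and $P_1\in\mathcal A_\gamma$ such that the total variation distance between the two laws of $\mathbf X^*$ tends to zero along a subsequence.

**(U)** For each $\gamma_0>\gamma^*$ there is a test of depth $k_n$ whose rejection probability tends to zero under each $P\in\mathcal H$, and to one under each $P\in\mathcal A_\gamma$ with $\gamma>\gamma_0$.

Under (L), every valid test has $\liminf_n\mathbb E_{P_1}\varphi_n\le\alpha$. A boundary of $\lambda$ or more means that this happens at every admissible index. In all our constructions, $P_1$ is itself model (1), with $V_i=0$ and a regularly varying error.

The boundaries depend on the link through two quantities. For large $n$, let $b_n$ be the large solution of $nS(b_n)f(b_n)=1$, and put
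$$
H_n=r(b_n),\qquad J_n=\frac{S(b_n-\Delta)}{S(b_n)}.\tag{3}
$$
Roughly, $b_n$ is where the last zero outcome would occur without a control. Then $H_n$ is the hazard at that point, and $J_n$ is the factor by which a bounded control can raise $q$ there. The three named links give the following values.

- Logit: $H_n$ and $J_n$ are bounded.
- Probit: $H_n\sim\sqrt{2\log n}$ and $\log J_n\sim\Delta\sqrt{2\log n}$.
- Complementary log-log, $S(u)=\exp(-e^u)$: $H_n\sim\log n$ and $\log J_n\sim(1-e^{-\Delta})\log n$.

## 3. Failure at Fixed Depth

Fix $k\ge3$ and let $T_1<T_2<\cdots$ be the arrival times of a unit Poisson process. Write $\Pi_\gamma$ for the law obtained by applying (2) to $(T_1^{-\gamma},\ldots,T_k^{-\gamma})$. This is the limit law of $\mathbf X^*$ under $\mathcal A_\gamma$. With its recommended uniform weight, the JLWX test rejects when
$$
R_k(v)=\frac{(\sum_iv_i)^{k-1}}{(k-2)!}\int_0^1\int_0^\infty t^{k-2}\prod_{i=1}^k(1+\gamma v_it)^{-1-1/\gamma}\,dt\,d\gamma,\tag{4}
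$$
evaluated at $v=\mathbf X^*$, exceeds a finite critical value that does not depend on $n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $r(u)\to\infty$. There is one law $P_0\in\mathcal I(S)$ for which the following hold at every fixed $k\ge3$.*

*(a) For each $\gamma>0$, the law of $\mathbf X^*$ under $P_0$ converges to $\Pi_\gamma$ in total variation along a subsequence.*

*(b) Every test of depth $k$ that is valid at $P_0$ has $\liminf_n\mathbb E_P\varphi_n\le\alpha$ for all $P\in\mathcal A_\gamma$ and all $\gamma\in(0,\lambda)$.*

*(c) The rejection probability of the JLWX test under $P_0$ has limit superior one.*

*For the probit link, the control can be chosen nonnegative with $\mathbb P(V_i>v)\le Ce^{-v^2/20}$ for $v\ge0$.*

The model in Theorem 1 has a linear index, homoskedastic errors, and mutually independent components. Its error and its control are both thin. Their sum is not thin, since otherwise Theorems 1(b) and 2 of JLWX would give limiting size $\alpha$. Part (b) shows that changing the weight, the statistic, or the critical value does not help. Within this class of tests, the depth must grow.

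## 4. Inference at Growing Depth

Throughout this section Assumption 1 holds, $k=k_n\to\infty$, and $k_n/n\to0$.

### 4.1. The Test

Let $m=\lceil\exp\sqrt{\log k}\,\rceil$ and $\ell=\lceil k/2\rceil$. Then $m=k^{o(1)}$, $\log k=m^{o(1)}$, and $4m<\ell$ for large $k$. For a target $\gamma_0>0$ define
$$
\psi_n=I\left\{X_m^*<m^{-\gamma_0}\ \text{ and }\ X_\ell^*<k^{-\gamma_0}X_{4m}^*\right\}.\tag{5}
$$
The test uses the order statistics of ranks $1$, $m$, $4m$, $\ell$, and $k$. It requires no knowledge of $S$, $\Delta$, or $f$.

**Proposition 1.** *If $P\in\mathcal A_\gamma$ with $\gamma>\gamma_0$, then $\mathbb E_P\psi_n\to1$.*

The two inequalities in (5) look for Pareto spacing over two ranges of ranks. A control can create one abrupt change of scale, which a single ratio of spacings could mistake for a heavy tail. Test (5) asks the spacings to widen both in the bulk of the top $k$ and among the very largest observations.

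### 4.2. Independent Controls

**Theorem 2.** *Under Assumption 2, the class $\mathcal I(S)$ has detection boundary*
$$
\gamma^*=\limsup_{n\to\infty}\frac{\log H_n}{\log k_n},
$$
*and test (5) attains (U).*

For probit, $\gamma^*=\limsup_n(\log\log n)/(2\log k_n)$. A depth of $(\log n)^a$ therefore detects indices above $1/(2a)$, while at each smaller index some alternative escapes every valid test. Without controls, JLWX find a detectable magnitude of order $k^{-1/2}$. Here it falls only logarithmically in $k$, and the depth needed for a given $\gamma$ rises with $n$.

### 4.3. Bounded Controls

We next keep the boundedness imposed in Proposition 2(b) of JLWX and drop its stability condition.

**Theorem 3.** *Under Assumption 2, the class $\mathcal B_\Delta(S)$ has detection boundary*
$$
\gamma^*=\max\left\{0,\ \limsup_{n\to\infty}\frac{\log J_n}{\log k_n}-1\right\},
$$
*and test (5) attains (U). In (L), the null law can be chosen with $V_i\in\{0,\Delta\}$ and with $q$ continuous and nonincreasing.*

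A Pareto density falls by a factor of about $k^{1+\gamma}$ across its top $k$ observations. A bounded control can move $q$ by the factor $J_n$. The boundary is where the two factors meet, and a single dummy variable is enough to reach it.

### 4.4. Unknown Link

The null of JLWX is a tail class, so the link is not specified. The next result treats that case.

**Theorem 4.**

*(a) The class $\mathcal I$ has detection boundary $0$ if $\liminf_n\log k_n/\log n>0$, and detection boundary $\infty$ otherwise.*

*(b) For every $\Delta>0$, the classes $\mathcal B_\Delta$ and $\mathcal R$ both have detection boundary*
$$
\gamma^*=\limsup_{n\to\infty}\frac{\log n}{\log k_n}-1.
$$

*In both parts, test (5) attains (U).*

Part (a) is a dichotomy. Any positive power of $n$ suffices to detect any prescribed index, and no subpolynomial depth suffices for any index. Part (b) says that one dummy, however small its coefficient, makes the problem as hard as assuming only rapid variation. At $\gamma=1/4$, the target used in the application of JLWX, the required depth is $n^{4/5+o(1)}$.

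**Remark 1 (Invariance).** The lower bounds concern tests based on (2), the class within which JLWX establish optimality. They do not apply to tests that use the origin and units of $X_i$. For example, rejecting when $X_{(1)}>n^{\gamma_0}$ has vanishing size under every null above, because $q$ decays faster than any power, and it is consistent for $\gamma>\gamma_0$. Its verdict in a given sample, however, depends on how $X_i$ is measured. Table 1 gives the price of removing that dependence using the extremes alone. Procedures that model an observed control are also outside the scope of the bounds.

**Remark 2 (Scope).** The least favorable controls have irregular tails or irregular dependence on $X_i$, and they act along sparse sequences of sample sizes. They limit what can be guaranteed and do not describe typical data. Theorem 1 requires an unbounded hazard, so we make no claim about logit at fixed depth. Test (5) establishes asymptotic sharpness, and we have not calibrated it for finite samples.

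## 5. Conclusion

A fixed number of normalized extremes gives a valid tail diagnostic when the choice probability is $\Gamma$ varying. That property does not follow from a thin error together with a thin or bounded control, even in a probit model. For links with a nondecreasing von Mises hazard, we find the depth an invariant test needs, up to a factor $1+o(1)$ in the exponent. When the link is only known to be thin, the depth must be polynomial in the sample size.

## Appendix A: Proofs

We begin with the standard facts that the proofs use. A *von Mises function* is a positive function $M$ on a half line with $-M'/M=1/A$, where $A$ is positive and locally Lipschitz and $\delta(y):=\operatorname{ess\,sup}_{u\ge y}|A'(u)|\to0$. Integrating the bound on $A'$ gives
$$
\left|\log\frac{A(z)}{A(y)}\right|\le\delta(y)\log\frac{M(y)}{M(z)}\qquad(z\ge y),\tag{A1}
$$
$$
\frac{M\{y+tA(y)\}}{M(y)}\le(1+\beta t)^{-1/\beta}\qquad(t\ge0,\ \beta>\delta(y)).\tag{A2}
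$$
As $y\to\infty$, the ratio in (A2) tends to $e^{-t}$ locally uniformly in $t\in\mathbb R$. Under Assumption 2, $S$ is a von Mises function with $A=1/r$.

Every thin survival function is asymptotically equivalent to a von Mises function (Balkema and de Haan, 1972), and is therefore rapidly varying. The tail integral of a nonincreasing $\Gamma$ varying function is $\Gamma$ varying (de Haan, 1970). A bounded rapidly varying function is $o(x^{-p})$ for every $p$, as one sees by iterating the definition at $t=2$. We also use Karamata's theorem and Potter's bounds (Bingham, Goldie, and Teugels, 1987, Section 1.5).

Enlarge $z_0\ge1$ so that $f$ is strictly decreasing and $f(x+1)\ge f(x)/2$ on $[z_0,\infty)$. Put
$$
g=qf,\qquad N(x)=n\int_x^\infty g .
$$
The number of observations with $Y_i=0$ and $X_i>x$ is binomial with mean $N(x)$, and $q$ is eventually positive under every law we consider. Hence $X_{(k)}\to\infty$ in probability and $\log N(X_{(1)})=O_p(1)$. By Chebyshev's inequality,
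$$
N(X_{(i)})/i\to1\ \text{ in probability whenever } i\to\infty\text{ and } i/n\to0.\tag{A3}
$$
In particular, when $k\to\infty$, with probability approaching one (w.p.a.1),
$$
N(X_{(k)})\le2k,\qquad X_{(\ell)}-X_{(k)}\ge\frac{k}{3\sup_{x\ge X_{(k)}}ng(x)}.\tag{A4}
$$

Three lemmas come first. The results of the text are then proved in order.

**Lemma 1.** *Suppose (1) holds with $V_i$ independent of $X_i$. Suppose $t\in(0,1]$, $\theta>0$, and $u^*$ satisfy $S(u+t)\ge\theta S(u)$ for all $u\le u^*$. Then, for $x\ge z_0$,*
$$
ng(x)\le\frac{2N(x)}{\theta t}+nS(u^*)f(x).
$$

*Proof.* We have $S(u+t)\ge\theta\{S(u)-S(u^*)\}$ for every $u$, since the right side is nonpositive when $u>u^*$. Set $u=x-V_i$ and take expectations to get $q(x+t)\ge\theta\{q(x)-S(u^*)\}$. Since $q$ and $f$ are nonincreasing, $N(x)\ge nt\,q(x+t)f(x)/2$. Combining the two inequalities gives the claim. $\square$

The lower bounds rest on the following notion. Write $\kappa=1+1/\gamma$. A law *imitates $\gamma$ along $n_j$* if there are $c_j\to\infty$, $\sigma_j>0$, $\tau_j\to0$, and $L_j\to\infty$ such that the following hold with $n=n_j$.

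- **(I1)** $n\sigma_jg(c_j+\sigma_jt)=\gamma^{-1}t^{-\kappa}e^{\zeta_j(t)}$ on $[\tau_j,L_j]$, where $\sup|\zeta_j|\to0$.
- **(I2)** $N(c_j+\sigma_jL_j)\to0$.
- **(I3)** For each $p<\kappa$ and all large $j$, the function $t^pq(c_j+\sigma_jt)$ is continuous and nonincreasing on $[\tau_j,L_j]$.

**Lemma 2.** *Suppose $P_0$ imitates $\gamma\in(0,\lambda)$ along $n_j$ and $k_{n_j}\tau_j^{1/\gamma}\to0$. Then there is $P_1\in\mathcal A_\gamma$, whose choice probability is a continuous survival function, such that the total variation distance between the two laws of $\mathbf X^*$ tends to zero along a subsequence.*

*Proof.* By (I1), the expected number of zero outcomes with $(X_i-c_j)/\sigma_j\in[\tau_j,L_j]$ is asymptotic to $\tau_j^{-1/\gamma}$. It is also $o(n_j)$, because $c_j\to\infty$. Thus $n_j^\gamma\tau_j\to\infty$, and we may pass to a subsequence on which $n_{j+1}^\gamma\tau_{j+1}\ge e\,n_j^\gamma L_j$.

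Define $\zeta(x)=\zeta_j(x/n_j^\gamma)$ on $[n_j^\gamma\tau_j,n_j^\gamma L_j]$, and interpolate linearly in $\log x$ between these intervals. For large $x$ put
$$
q_1(x)=\gamma^{-1}x^{-\kappa}e^{\zeta(x)}/f(x).
$$
This function is continuous, and it lies in $\mathrm{RV}_{-1/\xi}$ because $\zeta(x)\to0$.

It is also eventually nonincreasing. In the gaps between the intervals, $d\log q_1/d\log x\to-1/\xi$. On the $j$th interval, take $p\in(1+1/\lambda,\kappa)$ and $t=x/n_j^\gamma$. There $q_1(x)$ is proportional to
$$
t^pq(c_j+\sigma_jt)\cdot f(c_j+\sigma_jt)\cdot\{x^pf(x)\}^{-1},
$$
and each factor is nonincreasing for large $j$. We can therefore extend $q_1$ from a half line to a continuous survival function. Let $P_1$ be model (1) with this error and $V_i=0$.

Put $Z_i=(X_i-c_j)/\sigma_j$ under $P_0$ and $Z_i=X_i/n_j^\gamma$ under $P_1$. Record $Z_i$ if $Y_i=0$ and $Z_i\in[\tau_j,L_j]$, and record a blank otherwise. The records have the same law under $P_0$ and $P_1$, with density $n_j^{-1}\gamma^{-1}t^{-\kappa}e^{\zeta_j(t)}$ on the interval.

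At least $k_{n_j}$ values are recorded w.p.a.1, because $k_{n_j}\tau_j^{1/\gamma}\to0$. Also, no zero outcome has $Z_i>L_j$ w.p.a.1. This follows from (I2) under $P_0$, and under $P_1$ the expected number of such outcomes is asymptotic to $L_j^{-1/\gamma}$. On these events $\mathbf X^*$ is the same function of the records under both laws. $\square$

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $r(u)\to\infty$. Let $\mathcal N$ be an infinite set of positive integers, let $\eta\in(0,1/4)$, and let $\gamma_4,\gamma_5,\ldots$ be positive numbers. There are $P_0\in\mathcal I(S)$ and increasing $n_j\in\mathcal N$ with the following property. For each $\gamma$ that occurs infinitely often among the $\gamma_j$, the law $P_0$ imitates $\gamma$ along $\{n_j:\gamma_j=\gamma\}$ with $\tau_j=H_{n_j}^{-1+3\eta}$. For the probit link, $V_i\ge0$ and $\mathbb P(V_i>v)\le Ce^{-v^2/20}$ for $v\ge0$.*

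*Proof.* We construct continuous positive functions $\omega$ and $\rho$ on $[0,\infty)$ and give $V_i$ the density $\omega/Z$, where $Z=\int\omega$. Start with $\omega(v)=e^{-v}$ and $\rho=1$ on $[0,1]$, and set $v_4=1$. Stage $j\ge4$ extends both functions to an interval $[v_j,v_{j+1}]$ on which
$$
\rho\ge1,\qquad |(1/\rho)'|\le1/j,\qquad |\omega'/\omega+\rho|\le2\rho/j.\tag{A5}
$$
Whatever choices are made at later stages, (A5) guarantees
$$
\omega'/\omega\le-\rho/2\le-1/2,\qquad 1/2\le Z\le2.\tag{A6}
$$

Fix $j$ and the earlier stages. Write $\gamma=\gamma_j$ and $\kappa=1+1/\gamma$. In Steps 1 to 4, constants may depend on everything fixed so far, but not on $n$, on the parameter $\bar u$ below, or on later stages. Choose $u_j\ge z_0$ so that $r\ge1$ and $|(1/r)'|\le1/j$ on $[u_j,\infty)$.

*Step 1: a smooth weight.* We find a positive, locally Lipschitz function $\mu$ on $[u_j,\infty)$ with
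$$
\int_{u_j}^u\mu\sim r(u)^\kappa,\qquad |\mu'/\mu|\le2r/j,\qquad S^{1/j}/C\le\mu\le Cr^{\kappa+1}.\tag{A7}
$$
Let $\Lambda=-\log S$. Put $W(s)=r\{\Lambda^{-1}(s)\}^\kappa$ for $s\ge\Lambda(u_j)$, and $W(s)=0$ otherwise. Then $W$ is nondecreasing and unbounded. By (A1), $W(s+y)/W(s)\to1$ for each $y$, and for large $s$ this ratio is at most $e^{|y|/(2j)}$ for all $y$. Define
$$
w(s)=\frac1{2j}\int e^{-|s-y|/j}\,dW(y).
$$
Then $0<w<\infty$ and $|w'|\le w/j$. Fubini's theorem and dominated convergence give
$$
\int_{-\infty}^sw=\frac1{2j}\int e^{-|y|/j}W(s+y)\,dy\sim W(s).
$$
The bound on $w'$ also gives $e^{-s/j}/C\le w(s)\le j^{-1}\int_{-\infty}^sw$ for $s\ge\Lambda(u_j)$. Since $0\le r'/r\le r/j$, the function $\mu=(w\circ\Lambda)\,r$ satisfies (A7).

*Step 2: the extension.* Let $\bar u>u_j$ be a large parameter and put $h=r(\bar u)$. The stage has a rising part and a falling part.

In the rising part, let $1/\rho$ decrease with slope $-1/j$ until $\rho=h$, and let $\omega'=-\rho\omega$. This part ends at a point $v_j'\le v_j+j$, where $\omega(v_j')=\omega(v_j)\{\rho(v_j)/h\}^j$.

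For the falling part, put $c=v_j'+\bar u$ and $v_{j+1}=c-u_j$. For $u_j\le u\le\bar u$ define
$$
\rho(c-u)=r(u),\qquad \omega(c-u)=K\frac{\mu(u)}{S(u)},\qquad\text{where } K=\frac{\omega(v_j')S(\bar u)}{\mu(\bar u)}.
$$
Both functions are continuous at $v_j'$. By (A7), condition (A5) holds, and
$$
\frac{S(\bar u)}{Ch^{\kappa+1+j}}\le K\le CS(\bar u)^{1-1/j},\qquad \omega(v_{j+1})\le CK.\tag{A8}
$$

*Step 3: the convolution.* Write $\tilde q(x)=Zq(x)=\int S(x-v)\omega(v)\,dv$. We first show that, for $i\in\{0,1\}$, as $t\to0$ and $th\to\infty$,
$$
t^\kappa\int_{u_j}^{\bar u}\{tr(u)\}^i\,\frac{S(u+t)}{S(u)}\,\mu(u)\,du\longrightarrow\int_0^\infty y^ie^{-y}\kappa y^{\kappa-1}dy=\kappa^i\,\Gamma(\kappa+1).\tag{A9}
$$
Let $\nu_t$ be the image of the measure $t^\kappa\mu(u)\,du$ on $[u_j,\infty)$ under $u\mapsto y=tr(u)$. By (A7), $\nu_t[0,y]\to y^\kappa$ and $\nu_t[0,y]\le Cy^\kappa$. Since $r$ is nondecreasing, $S(u+t)/S(u)\le e^{-y}$. Values of $y$ outside $[1/B,B]$ therefore contribute an amount that is uniformly small for large $B$. For $y\in[1/B,B]$, we eventually have $u<\bar u$, and $u\to\infty$ uniformly. On this range $S(u+t)/S(u)=e^{-y}+o(1)$ uniformly. This proves (A9).

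Now let $\bar u\to\infty$ and take $t\in[h^{-1+\eta},1/\log h]$. Split $\tilde q(c+t)$ into three parts.

- The range $v<v_j'$ contributes at most $2S(\bar u+t)\le2S(\bar u)\exp(-h^\eta)$, which is $o(K)$ by (A8).
- The range $v>v_{j+1}$ contributes at most $2\omega(v_{j+1})\le CK$, by (A6).
- The falling part contributes $\{1+o(1)\}K\Gamma(\kappa+1)t^{-\kappa}$, by (A9) with $i=0$.

To bound the derivative, keep only the falling part in $-\tilde q'(x)=\int r(x-v)S(x-v)\omega(v)\,dv$. Then use $r(u+t)\ge r(u)$ and (A9) with $i=1$. Uniformly over the stated range of $t$, we obtain
$$
\tilde q(c+t)\sim K\Gamma(\kappa+1)t^{-\kappa},\qquad -\frac{t\tilde q'(c+t)}{\tilde q(c+t)}\ge\kappa-o(1).\tag{A10}
$$

We also need the mass beyond $x_1=c+1/\log h$. If $v\le v_{j+1}$, then $x_1-v\ge u_j$, and $r\ge1$ gives $\int_{x_1}^\infty S(x-v)\,dx\le S(x_1-v)$. If $v>v_{j+1}$, the same integral is at most $v-v_{j+1}+1$. By (A6), (A8), and (A10),
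$$
\int_{x_1}^\infty\tilde q\le\tilde q(x_1)+6\,\omega(v_{j+1})\le CK(\log h)^\kappa.\tag{A11}
$$

*Step 4: matching the sample size.* The quantity $Kf(c)h^{\eta/\gamma}$ is positive and continuous in $\bar u$. It tends to zero by (A8), because (A1) gives $h=S(\bar u)^{-o(1)}$. For every large $n$ we can therefore choose $\bar u=\bar u(n)\to\infty$ so that
$$
n\gamma\,\Gamma(\kappa+1)Kf(c)h^{\eta/\gamma}=1.\tag{A12}
$$

We claim that $H_n\le h^{1+o(1)}$. This is immediate if $\bar u\ge b_n$, so suppose $\bar u<b_n$. Since $c-\bar u$ is bounded, $f(c)\sim f(\bar u)\ge f(b_n)$. Then (A8), (A12), and the definition of $b_n$ give $S(\bar u)/S(b_n)\le Ch^{\kappa+1+j}$. The claim follows from (A1), because $\delta(\bar u)\to0$.

Set $c_j=c$, $\sigma_j=Z^{-\gamma}h^{-\eta}$, $\tau_j=H_n^{-1+3\eta}$, and $L_j=j$. By the claim, for large $n$,
$$
[\sigma_j\tau_j,\sigma_jL_j]\subset[h^{-1+\eta},1/\log h].
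$$
Whenever $\sigma_jt$ lies in the larger interval, (A10) and (A12) give $n\sigma_jg(c+\sigma_jt)\sim\gamma^{-1}t^{-\kappa}$ uniformly. Together with (A11), this yields
$$
N(c+\sigma_jL_j)\le2j^{-1/\gamma}+Ch^{-\eta/\gamma}(\log h)^\kappa .
$$

These estimates use the later stages only through (A6), so they hold uniformly over all later choices. We may thus fix $n_j\in\mathcal N$, larger than its predecessors, so that

- $|\zeta_j|\le1/j$ in (I1);
- $N(c_j+\sigma_jL_j)\le2j^{-1/\gamma}+1/j$;
- the second expression in (A10) is at least $\kappa-1/j$;
- the length $d_j=\bar u-u_j$ of the falling part is at least $v_j+2j+1$.

This completes stage $j$.

*Step 5: conclusion.* We have $v_j\to\infty$ and $c_j\to\infty$. The first three requirements give (I1) to (I3) along the stages with $\gamma_j=\gamma$. By (A5), $(1/\rho)'\to0$ and $\omega'/\omega\sim-\rho$, so $\omega$ is $\Gamma$ varying with auxiliary function $1/\rho$. Its tail integral is then $\Gamma$ varying, and $V_i$ is thin.

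For the normal law, $r(u)\ge u$. Over the first $y$ units of a falling part we therefore have $\int\rho\ge y^2/2$, and by (A6), $\log\omega$ decreases by at least $y^2/4$. Let $v$ lie in stage $j+1$, and let $y\ge0$ be the length of that stage's falling part to the left of $v$. The fourth requirement gives $v\le2d_j+y$. Hence
$$
\omega(v)\le\exp\{-(d_j^2+y^2)/4\}\le e^{-v^2/20}.
$$
Finally, $\mathbb P(V_i>v)\le4\omega(v)$ by (A6). $\square$

*Proof of Theorem 1.* Apply Lemma 3 with a sequence $\gamma_j$ in which every positive rational occurs infinitely often. The tail bound for probit is part of that lemma.

*Part (a).* Fix a rational $\gamma>0$ and consider the stages with $\gamma_j=\gamma$. At $t_1>\cdots>t_k>0$, the variables $(X_{(i)}-c_j)/\sigma_j$, $i\le k$, have joint density
$$
\frac{n!}{(n-k)!}\left\{1-\frac{N(c_j+\sigma_jt_k)}n\right\}^{n-k}\prod_{i=1}^k\sigma_jg(c_j+\sigma_jt_i).
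$$
By (I1) and (I2), this converges to $\exp(-t_k^{-1/\gamma})\prod_i\gamma^{-1}t_i^{-\kappa}$, the density of $(T_i^{-\gamma})_{i\le k}$. Scheffé's lemma gives convergence in total variation, and the map (2) preserves it. The limit density is continuous in $\gamma$, so $\gamma\mapsto\Pi_\gamma$ is continuous in total variation. A diagonal argument covers irrational $\gamma$.

*Part (b).* Under $P\in\mathcal A_\gamma$ we have $g\in\mathrm{RV}_{-\kappa}$. Take center zero and the scale $\sigma$ that solves $N(\sigma)=1$. By Karamata's theorem, the density in part (a) has the same limit, now along the full sequence. Hence $\mathbb E_P\varphi_n-\mathbb E_{P_0}\varphi_n\to0$ along a subsequence, which gives the claim.

*Part (c).* As $\gamma\to\infty$, $\Pi_\gamma$ converges weakly to the point mass at $v^\circ=(1,0,\ldots,0)$. At $v^\circ$, the inner integral in (4) is the $(k-2)$th moment of a generalized Pareto law with mean $1/(1-\gamma)$. It is therefore at least $(1-\gamma)^{-(k-2)}$, which is not integrable on $(0,1)$. JLWX use the same divergence in their Lemma 2. Fatou's lemma gives $R_k(v)\to\infty$ as $v\to v^\circ$. The rejection probability under $\Pi_\gamma$ thus tends to one as $\gamma\to\infty$, and part (a) completes the proof. $\square$

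*Proof of Proposition 1.* The function $N/n$ lies in $\mathrm{RV}_{-1/\gamma}$. Potter's bounds and (A3) give
$$
X_{(m)}/X_{(1)}=m^{-\gamma+o_p(1)},\qquad X_{(\ell)}/X_{(4m)}=k^{-\gamma+o_p(1)}.
$$
Since $X_{(k)}>0$ w.p.a.1, these ratios are upper bounds for $X_m^*$ and $X_\ell^*/X_{4m}^*$, respectively. Both inequalities in (5) therefore hold w.p.a.1. $\square$

By Proposition 1, statement (U) in the remaining proofs requires only that $\mathbb E_P\psi_n\to0$ under each null law. Under Assumption 2, put $t_n=\min\{1,1/H_n\}$. Then $1/t_n\le CH_n$. Since $r$ is nondecreasing and $S(b_n+1/H_n)/S(b_n)\to e^{-1}$, for large $n$ we have
$$
S(u+t_n)\ge S(u)/3\qquad\text{for all }u\le b_n.\tag{A13}
$$

*Proof of Theorem 2.*

*Part (L).* Let $0<\gamma<\min\{\gamma^*,\lambda\}$. There are $\eta\in(0,1/4)$ and an infinite set $\mathcal N$ on which $k_n^\gamma\le H_n^{1-4\eta}$. In particular $r(u)\to\infty$. Apply Lemma 3 with $\gamma_j=\gamma$ for all $j$. Then $k_{n_j}\tau_j^{1/\gamma}\le H_{n_j}^{-\eta/\gamma}\to0$, and Lemma 2 gives (L).

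*Part (U).* Fix $P\in\mathcal I(S)$ and let $S_V$ be the survival function of the control. Choose $\eta>0$ such that $H_n\le k^{\gamma_0-2\eta}$ for large $n$.

We first bound the spacing in (A4). Apply Lemma 1 with $u^*=b_n$, $t=t_n$, and $\theta=1/3$. If $x\ge b_n$, its remainder $nS(b_n)f(x)$ is at most one. If $z_0\le x<b_n$, then $q\ge S_V(0)S$ and (A13) give $N(x)\ge S_V(0)t_n\,nS(b_n)f(x)/6$. In both cases $ng(x)\le CH_nN(x)+1$. By (A4), w.p.a.1,
$$
X_{(\ell)}-X_{(k)}\ge1/(CH_n).\tag{A14}
$$

Define $x_n<y_n$ by $N(x_n)=2k$ and $N(y_n)=3m$. Both tend to infinity, and $x_n<X_{(k)}\le X_{(4m)}<y_n$ w.p.a.1 by (A3). We split the sample sizes into two sets.

*Case 1: $y_n-x_n\le k^\eta$.* By (A14), w.p.a.1,
$$
X_\ell^*/X_{4m}^*\ge1/(CH_nk^\eta)>k^{-\gamma_0}.
$$
The second inequality in (5) fails.

*Case 2: $y_n-x_n>k^\eta$.* We show that the control alone governs the observations above $y_n$. The function $S_Vf$ is nonincreasing on $[z_0,\infty)$. It is $\Gamma$ varying, because $f$ is regularly varying and the auxiliary function of $S_V$ is $o(z)$. Hence $\int_z^\infty S_Vf\sim M(z)$ for a von Mises function $M$. Let $A=-M/M'$.

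Put $d=(\log k)^2$. Splitting at $V_i=z-d$ and using the monotonicity of $r$ gives the upper bound in
$$
S(-d)S_V(z+d)\le q(z)\le S_V(z-d)+\frac{S(d)}{S(0)}\,q(z-d),
$$
and independence gives the lower bound. Here $S(-d)\to1$, and $kS(d)\to0$ because $S$ decays at least exponentially. For $z\ge y_n$ we have $z-d\ge x_n$, so $N(z-d)\le2k$. Multiply the display by $nf(z)$, use the monotonicity of $f$, and integrate. Uniformly in $z\ge y_n$,
$$
\{1-o(1)\}\,nM(z+d)\le N(z)\le\{1+o(1)\}\,nM(z-d)+o(1).\tag{A15}
$$

Taking $z=y_n$ gives $nM(y_n-d)\ge1$. The inequality $q\ge S(0)S_V$ gives $nM(x_n)\le Ck$. Therefore
$$
\int_{x_n}^{y_n-d}\frac{du}{A(u)}\le\log(Ck).
$$
The interval has length at least $k^\eta/2$, so $A\ge k^\eta/\{2\log(Ck)\}$ at some point in it. By (A1), $a_n:=A(y_n-d)\ge k^{\eta/2}$ for large $n$, and so $d=o(a_n)$.

It follows that $M(y_n+d)\sim M(y_n-d)$, and (A15) gives $nM(y_n-d)\sim3m$. Applying (A15) again,
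$$
N(y_n+a_n/2)\ge\{3e^{-1/2}-o(1)\}m>3m/2 .
$$
Let $t=m^{\gamma_0/2}$ and $\beta=\gamma_0/4$. By (A2) and (A15),
$$
N(y_n+ta_n)\le4m(1+\beta t)^{-1/\beta}+o(1)\to0.
$$
Hence $X_{(m)}>y_n+a_n/2$ and $X_{(1)}\le y_n+ta_n$ w.p.a.1. Since $X_{(k)}<y_n$,
$$
X_m^*\ge\frac{X_{(m)}-y_n}{X_{(1)}-y_n}\ge\frac1{2t}>m^{-\gamma_0}.
$$
The first inequality in (5) fails. $\square$

*Proof of Theorem 3.* Every law in $\mathcal B_\Delta(S)$ satisfies
$$
S(x)\le q(x)\le S(x-\Delta).\tag{A16}
$$
Conversely, every measurable $q$ in this band is generated by a control in $\{0,\Delta\}$. It suffices to take
$$
\mathbb P(V_i=\Delta\mid X_i=x)=\frac{q(x)-S(x)}{S(x-\Delta)-S(x)},
$$
with $0/0=0$. Also, (A1) and $\Delta r(b_n-\Delta)\le\log J_n$ give
$$
H_n\le\Delta^{-1}(\log J_n)\,J_n^{o(1)}.\tag{A17}
$$

*Part (L).* Let $0<\gamma<\min\{\gamma^*,\lambda\}$. Along some sequence $n=n_j$ we have $k^{1+\gamma}\le J_n^{1-\eta}$ with $\eta>0$. Then $J_n\to\infty$. Moreover $H_n\ge\Delta^{-1}\log J_n\to\infty$, and $H_n=J_n^{o(1)}$ by (A17). Set
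$$
c_j=b_n,\qquad\sigma_j=H_n^{-2},\qquad\tau_j=(H_nk)^{-\gamma},\qquad L_j=H_n^{1/\kappa}.
$$
Define a continuous nonincreasing function $Q_j$ by
$$
Q_j(c_j+\sigma_jt)=\frac{S(b_n)}{\gamma\sigma_j}\,t^{-\kappa}\qquad(\tau_j\le t\le L_j).
$$
Let it be constant for $t\le\tau_j$, decrease linearly to zero on $L_j\le t\le L_j+1$, and vanish afterwards.

For $t\in[\tau_j,L_j]$, the ratio $Q_j/S(b_n)$ lies between $H_n/\gamma$ and $H_n^2(H_nk)^{1+\gamma}/\gamma$. After discarding finitely many $j$, it therefore lies in $[1,J_n/3]$, and $\sigma_j(L_j+1)\le1/H_n\le\min\{1,\Delta\}$. Wherever $Q_j(x)>0$,
$$
S(x-\Delta)\ge S(b_n-\Delta+1/H_n)\ge J_nS(b_n)/e\ge Q_j(x).
$$

Thin the sequence so that $c_{j+1}\ge c_j+\Delta+1$ and $n_jS(c_{j+1}-\Delta)\le1/j$. Put
$$
q=\max\{S,\ \sup_jQ_j\}.
$$
This function is nonincreasing and satisfies (A16). It is continuous because $\sup_xQ_j(x)\le S(c_j-\Delta)\to0$.

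For $x=c_j+\sigma_jt$ with $t\in[\tau_j,L_j]$, the earlier $Q_i$ vanish, while $S$ and the later $Q_i$ are at most $S(c_j)$. So $q=Q_j$ there. This gives (I3), and it gives (I1) with $e^{\zeta_j(t)}=f(c_j+\sigma_jt)/f(c_j)$. Adding the contributions of $S$, of $Q_j$, and of the later $Q_i$,
$$
N(c_j+\sigma_jL_j)\le\frac1{H_n}+\frac{L_j^{-\kappa}}\gamma+\frac1j\to0,
$$
which is (I2). Since $k\tau_j^{1/\gamma}=1/H_n\to0$, Lemma 2 gives (L).

*Part (U).* Choose $\eta>0$ such that $J_n\le k^{1+\gamma_0-\eta}$ for large $n$. Then $H_n\le k^{o(1)}$ by (A17). Let $r_0>0$ be an eventual lower bound for $r$. By (A16), $N(x+\Delta+s)\le e^{-r_0s}N(x)$ for large $x$ and all $s\ge0$. Taking $N(x)=2k$ and $s=2r_0^{-1}\log k$ shows that, w.p.a.1,
$$
X_{(1)}-X_{(k)}\le C\log k.\tag{A18}
$$

We work on the event that (A4) and (A18) hold, $N(X_{(m)})\le2m$, and $X_{(k)}\ge z_0+1$. Its probability tends to one. Suppose the first inequality in (5) holds. Then
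$$
X_{(m)}-X_{(k)}\le s_n:=Cm^{-\gamma_0}\log k\to0.
$$

Let $z=\min\{X_{(m)},b_n\}$. We claim that $nS(z)f(z)\le CH_nm$. If $z=b_n$, the left side equals one. Otherwise (A13) and (A16) give $2m\ge N(z)\ge t_n\,nS(z)f(z)/6$.

Every $x\ge X_{(k)}$ satisfies $x\ge z-s_n$. By (A16) and the monotonicity of $r$,
$$
ng(x)\le2nS(z-\Delta-s_n)f(z)\le CH_nm\,\frac{S(b_n-\Delta-s_n)}{S(b_n)}\le CH_nm\,J_n^{1+s_n/\Delta}.
$$
The right side is at most $k^{1+\gamma_0-\eta+o(1)}$. Now (A4) and (A18) give $X_\ell^*\ge k^{-\gamma_0+\eta-o(1)}$. Since $X_{4m}^*\le1$, the second inequality in (5) fails. $\square$

*Proof of Theorem 4.* Both lower bounds use the same construction. Given an infinite set $\mathcal N$ and $\Delta>0$, we find a link satisfying Assumption 2 and increasing $n_j\in\mathcal N$ with
$$
H_{n_j}\ge n_j^{1/(2j)},\qquad J_{n_j}\ge n_j^{1-1/j}.\tag{A19}
$$
Each $n_j$ may be taken as large as desired once the earlier ones are fixed.

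Set $r=0$ below $u_1=z_0$ and $r(u_1)=1/\Delta$. Suppose $r$ is defined up to $u_j$, with $A_j:=1/r(u_j)\le\Delta/j$. Keep $r$ constant on $[u_j,u_j+1]$, and then let $1/r$ decrease with slope $-1/j$. This second stretch has length less than $jA_j\le\Delta$, and on it
$$
S(u)=S(u_j+1)\{A_jr(u)\}^{-j}.
$$
If the stretch were continued, $S$ would tend to zero while $f$ stayed between two positive constants. For every large $n$, the point $b_n$ therefore lies on it. With $C$ depending on the stage,
$$
H_n\ge n^{1/j}/C,\qquad J_n\ge S(u_j+1)/S(b_n)\ge n/C.
$$
Choose $n_j\in\mathcal N$ so large that (A19) holds and $1/H_{n_j}\le\Delta/(j+1)$. End the stage at $u_{j+1}=b_{n_j}$. Since $u_{j+1}\ge u_j+1$, this defines a finite nondecreasing hazard on the whole line, and $(1/r)'\to0$.

*Part (a).* Suppose $\log k_n/\log n\to0$ along an infinite set $\mathcal N$. In the construction, also require $k_{n_j}\le n_j^{1/(2j^2)}$. Then $\log H_{n_j}/\log k_{n_j}\ge j$. Since $\mathcal I(S)\subset\mathcal I$, Theorem 2 gives (L) for every $\gamma\in(0,\lambda)$.

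Suppose instead that $k_n\ge n^a$ for some $a>0$ and all large $n$. Fix $P\in\mathcal I$, $\gamma_0>0$, and $0<\eta<a\gamma_0/2$. Since $q(x)\le S(x/2)+S_V(x/2)$ decays faster than every power, $N(n^\eta)\to0$. Hence $X_{(1)}-X_{(k)}\le n^\eta$ w.p.a.1.

Let $M\sim S$ be a von Mises function. Choose $u_0$ with $\delta(u_0)\le\eta/4$ and $M/2\le S\le2M$ on $[u_0,\infty)$. By (A1), for large $n$ the hazard of $M$ is at most $n^\eta$ at every $u\ge u_0$ with $M(u)\ge n^{-2}$.

Put $t=n^{-\eta}$ and define $u^*$ by $M(u^*)=1/n$. For $u\in[u_0,u^*]$, the hazard bound gives $M(u+t)\ge M(u)/e$, so $S(u+t)\ge S(u)/(4e)$. For $u<u_0$ we have $S(u+t)\ge S(u_0+1)$. Lemma 1 therefore applies with a constant $\theta$, and it gives $ng\le Cn^\eta N+C$. By (A4), w.p.a.1,
$$
X_\ell^*\ge n^{-2\eta}/C>k^{-\gamma_0},
$$
and $\psi_n=0$.

*Part (b).* For a thin $S$, (A16) gives $q(tx)/q(x)\le S(tx-\Delta)/S(x)\to0$ when $t>1$. Thus $\mathcal B_\Delta\subset\mathcal R$, and it suffices to prove (L) for $\mathcal B_\Delta$ and (U) for $\mathcal R$.

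For (L), choose $\mathcal N$ so that $\log n/\log k_n$ tends to its limit superior along $\mathcal N$. Then apply Theorem 3 to the link in (A19).

For (U), fix $P\in\mathcal R$ and $\gamma_0>\gamma^*$. Choose $\eta>0$ so that $n^{1+2\eta}\le k^{1+\gamma_0}$ for large $n$. As in part (a), $X_{(1)}-X_{(k)}\le n^\eta$ w.p.a.1. Since $ng\le nf(z_0)$ on $[z_0,\infty)$, (A4) gives, w.p.a.1,
$$
X_\ell^*\ge\frac{k}{Cn^{1+\eta}}>k^{-\gamma_0}.
$$
Hence $\psi_n=0$ w.p.a.1. $\square$
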